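\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\PMI}{\mathrm{PMI}}

\title{RAND-WALK revisited: A second moment approach to the PMI formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inner products of word embeddings approximate the pointwise mutual information (PMI) of word pairs. \citet{arora} derived this relation from a generative model of text, RAND-WALK, by way of several delicate tail estimates on the sphere.

This paper proves their theorem in about one page, without tail estimates or a case analysis on the dimension. The main observation is that the AM--GM inequality bounds the partition function from below at every point. The relevant random variables then have bounded second moments, and Cauchy--Schwarz replaces the partition function by a constant.

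The argument also removes the logarithmic factors from the $\widetilde O(1/d)$ error term, and it needs the partition function to concentrate only in mean square.
\end{abstract}

\section{Introduction}\label{sec:intro}

A word embedding assigns a vector $v_w\in\R^d$ to each of the $n$ words in a vocabulary. One classical construction factorizes the matrix with entries $\PMI(w,w')=\log\frac{p(w,w')}{p(w)p(w')}$, where $p(w)$ is the frequency of $w$ and $p(w,w')$ is the frequency with which $w$ and $w'$ occur together. It works well even when $d$ is far smaller than $n$.

\citet{arora} explained this by letting a latent discourse vector $c$ drift over the unit sphere and emit words according to a log-linear law. Their main theorem (Theorem~2.2 in their paper) gives closed forms for $\log p(w)$ and $\log p(w,w')$, which together yield
\begin{equation}\label{eqn:informal}
\PMI(w,w')\approx \inner{v_w}{v_{w'}}/d .
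\end{equation}

The difficulty lies in the normalizing constant $Z_c$ of the log-linear law. By hypothesis $Z_c$ is close to a number $Z$ for most $c$. However, it sits in a denominator, and the numerator can be as large as $\exp(\Theta(\sqrt d))$, so the remaining discourses cannot simply be discarded. Much of the original proof is spent on them.

The present paper treats all discourses at once. If $\bar v$ is the average word vector, then $Z_c\ge n\exp(\inner{\bar v}{c})$ for every $c$. Thus, for the purpose of upper bounds, dividing by $Z_c$ merely shifts a word vector by $\bar v$. Section~\ref{sec:model} states the model and the theorem. Section~\ref{sec:proofs} contains the whole proof, which depends on nothing that follows it. Section~\ref{sec:weak} records what the same proof gives under other assumptions.

\subsection{Related work}

\citet{levy} connected word2vec to the PMI matrix when the dimension is unrestricted, and \citet{hashimoto} obtained a relation like \eqref{eqn:informal} from a random walk on the words themselves. The model and the theorem considered here are due to \citet{arora}.

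Their proof splits $p(w,w')$ according to whether the partition functions are close to $Z$, and it uses seven auxiliary statements. After an application of Cauchy--Schwarz, four of these control the exceptional part: a continuous Abel inequality, two tail lemmas for the sphere, and a corollary that distinguishes $d=o(\log^4 n)$ from larger $d$. The other three compare the sphere with a Gaussian by conditioning on likely events. We need no counterpart of the first four, and a power series replaces the other three. We keep their first step, which integrates out the discourse, and their treatment of the drift of the walk.

The later proofs known to us for this model follow the same plan. \citet{kway} extend the theorem to $k$ words and refer to the original argument for the exceptional part. The same split appears in the knowledge graph model of \citet{relwalk}. \citet{frandsen} add syntactic word pairs, and supply a further lemma that bounds the word vectors from above and $Z_c$ uniformly from below when $n\gg d\log d$ and $d\gg\log n$.

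Other analyses change the hypotheses. \citet{lu} study dependent Gaussian word vectors. \citet{xu} use a Gaussian autoregressive discourse and a second-order Taylor expansion, under incoherence and scaling conditions. \citet{assylbekov} compute the mean and variance of the partition function in a model without a discourse walk.

The tools used below are classical. The lower bound on $Z_c$ is the familiar Jensen bound on a partition function. The series in the proof of Lemma~\ref{lem:sphere} is the Bessel series for the von Mises--Fisher normalizing constant \citep{mardia}, and the upper bound in that lemma is the standard sub-Gaussian bound for the sphere. Our contribution is the short route from these tools to the theorem.

\subsection{Benefits of the second moment approach}

The original theorem asks that $Z_c$ stray from $Z$ with probability $\delta=\exp(-\Omega(\log^2 n))$. Here any small $\delta$ will do, at a cost of $O(\sqrt\delta)$ whatever the values of $n$ and $d$. In fact the proof uses only a mean square deviation of $Z_c$. So when the word vectors are drawn from the prior of the model, a variance computation can take the place of the concentration lemma as well (Corollary~\ref{cor:prior}).

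\section{Generative model and its properties}\label{sec:model}

We recall the model of \citet{arora}. The discourse vectors $c_1,c_2,\ldots$ form a stationary Markov chain, and each $c_t$ has the uniform distribution $\mathcal C$ on the unit sphere of $\R^d$, where $1\le d\le n$. Given the chain, the words are independent, and at discourse $c$ the word $w$ has probability
\begin{equation}\label{eqn:model}
p(w\mid c)=\frac{e^{\inner{v_w}{c}}}{Z_c},\qquad Z_c=\sum_{x}e^{\inner{v_x}{c}}.
\end{equation}
Writing $c,c'$ for two consecutive discourses, we have $p(w)=\E[p(w\mid c)]$ and $p(w,w')=\E[p(w\mid c)\,p(w'\mid c')]$.

\paragraph{Model details.}
As in the original proof, there is a constant $\kappa$ such that\footnote{Arora et al.\ use this bound in their proof without repeating it in the theorem. Some such bound is necessary. If $d=1$ and the word vectors are split evenly between $R$ and $-R$, then $Z_c=Z=n\cosh R$ for all $c$, yet $\log p(w)+\log Z=\log\cosh R$ is far from $R^2/2$ for large $R$.}
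\begin{equation}\label{eqn:norm}
\|v_w\|\le\kappa\sqrt d\qquad\text{for every word } w.
\end{equation}
Implied constants depend on $\kappa$ (exponentially in $\kappa^2$) but not on $n$ or $d$. We write $a=b\pm\epsilon$ for $|a-b|\le\epsilon$.

The walk is slow. Put $D=\kappa\sqrt d\,\|c'-c\|$. The main text of the original paper assumes $\|c'-c\|\le\epsilon_2/\sqrt d$, and its appendix assumes $\E[e^D\mid c]\le1+\epsilon_2$. We cover both by assuming only that
\begin{equation}\label{eqn:slow}
\E[e^{D}\mid c]\le e^{\rho},\qquad\text{where }\rho=\max\{1,\kappa\}\,\epsilon_2 .
\end{equation}

The hypothesis of the theorem is that, for some $Z>0$,
\begin{equation}\label{eqn:conc}
\Pr_{c\sim\mathcal C}\bigl[(1-\epsilon_z)Z\le Z_c\le(1+\epsilon_z)Z\bigr]\ge1-\delta .
\end{equation}
It is motivated by a \emph{prior} under which the word vectors are independent copies of $s\hat v$, with $\hat v\sim\mathcal N(0,I_d)$ and an independent scalar $s\in[0,\kappa]$. The next lemma, due to Arora et al., explains their choice of parameters. We never use it, but a proof is included in the appendix for completeness.

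\begin{lem}[Concentration under the prior]\label{lem:conc}
There are $Z>0$, $\epsilon_z=\widetilde O(1/\sqrt n)$ and $\delta=\exp(-\Omega(\log^2n))$ such that word vectors drawn from the prior satisfy \eqref{eqn:conc} with probability at least $1-\delta$.
\end{lem}

\begin{thm}\label{thm:main}
In the model \eqref{eqn:model}--\eqref{eqn:slow}, assume \eqref{eqn:conc} with $\epsilon_z$ and $\delta$ below a sufficiently small constant depending only on $\kappa$. Then for all words $w,w'$,
\begin{align}
\log p(w,w')&=\frac{\|v_w+v_{w'}\|^2}{2d}-2\log Z\pm\epsilon,\label{eqn:pair}\\
\log p(w)&=\frac{\|v_w\|^2}{2d}-\log Z\pm\epsilon,\label{eqn:single}\\
\PMI(w,w')&=\frac{\inner{v_w}{v_{w'}}}{d}\pm3\epsilon,\label{eqn:pmi}
\end{align}
where $\epsilon=O(\epsilon_z+\sqrt\delta+1/d+\epsilon_2)$.
\end{thm}

\noindent{\bf Remark 1.}
This contains the original theorem. There $\epsilon_z$ and $\delta$ are as in Lemma~\ref{lem:conc}, so both tend to $0$, and $\sqrt\delta=O(1/n)=O(1/d)$. Hence $\epsilon=O(\epsilon_z)+O(1/d)+O(\epsilon_2)$, which is the original bound with $O(1/d)$ in place of $\widetilde O(1/d)$.

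\medskip
\noindent{\bf Remark 2.}
The original extension to windows of size $q$ also carries over. Let $p_q(w,w')$ be the sum, over $1\le i<j\le q$, of the probability that $w$ is emitted at time $i$ and $w'$ at time $j$. Define $\PMI_q$ using $p_q(w,w')$ in place of $p(w,w')$.

\begin{cor}\label{cor:window}
Equations \eqref{eqn:pair} and \eqref{eqn:pmi} hold for $p_q$ and $\PMI_q$, with $\log\binom q2$ added on the right and $\epsilon_2$ replaced by $q\epsilon_2$.
\end{cor}

\subsection{Proofs}\label{sec:proofs}

We write $\|X\|_{L^2}=(\E X^2)^{1/2}$ and $M(u)=\E_{c\sim\mathcal C}\,e^{\inner uc}$. One helper lemma is needed, and it is proved right after the theorem.

\begin{lem}\label{lem:sphere}
For $u\in\R^d$ and $\lambda=\|u\|^2/(2d)$, we have $\lambda-\lambda^2/d\le\log M(u)\le\lambda$.
\end{lem}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We may assume $\epsilon_z,\delta\le1/2$. Define
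\[
Y=e^{\inner{v_w}{c}+\inner{v_{w'}}{c'}},\qquad X=\frac{Z}{Z_c}\cdot\frac{Z}{Z_{c'}}\cdot Y,
\qquad\text{so that}\quad \E X=Z^2p(w,w').
\]

\emph{Step 1: $X$ and $Y$ have bounded second moments.}
By \eqref{eqn:conc} and Lemma~\ref{lem:sphere}, $Z/4\le\E Z_c\le ne^{\kappa^2/2}$. By AM--GM, $Z_c\ge ne^{\inner{\bar v}{c}}$, where $\bar v=\frac1n\sum_xv_x$. Therefore
\[
Z/Z_c\le4e^{\kappa^2/2}\,e^{-\inner{\bar v}{c}}\qquad\text{for every }c .
\]
Since $\|\bar v\|\le\kappa\sqrt d$, each of $X$ and $Y$ is at most a constant times a variable $e^{\inner ac+\inner b{c'}}$ with fixed $a,b$ of norm at most $2\kappa\sqrt d$. By Cauchy--Schwarz and Lemma~\ref{lem:sphere}, such a variable has second moment at most $\sqrt{M(4a)M(4b)}\le e^{32\kappa^2}$. Thus $\|X+Y\|_{L^2}=O(1)$.

\smallskip
\emph{Step 2: $\E X$ is close to $\E Y$.}
Let $h(c)=\min\{1,|\log(Z_c/Z)|\}$. By \eqref{eqn:conc}, $\E h(c)^2\le4\epsilon_z^2+\delta$. Applying $1-e^{-t}\le\min\{1,t\}$ to $t=|\log(X/Y)|$ gives
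\[
|X-Y|=\max\{X,Y\}\,(1-e^{-t})\le(X+Y)\bigl(h(c)+h(c')\bigr).
\]
As $c$ and $c'$ have the same distribution, Cauchy--Schwarz yields
\begin{equation}\label{eqn:compare}
|\E X-\E Y|\le2\,\|X+Y\|_{L^2}\,\|h(c)\|_{L^2}=O(\epsilon_z+\sqrt\delta).
\end{equation}
By Jensen's inequality $\E Y\ge e^{\E\log Y}=1$. For small enough $\epsilon_z$ and $\delta$ the bound in \eqref{eqn:compare} is at most $1/2$, and so $\log\E X=\log\E Y\pm O(\epsilon_z+\sqrt\delta)$.

\smallskip
\emph{Step 3: the value of $\E Y$.}
Write $Y=e^{\inner{v_w+v_{w'}}{c}}\cdot e^{\inner{v_{w'}}{c'-c}}$. The second factor lies between $e^{-D}$ and $e^{D}$. Its mean given $c$ therefore lies between $e^{-\rho}$ and $e^{\rho}$, by \eqref{eqn:slow} and $\E[e^{-D}\mid c]\ge1/\E[e^D\mid c]$. Lemma~\ref{lem:sphere}, with $\lambda\le2\kappa^2$, now gives
\[
\log\E Y=\log M(v_w+v_{w'})\pm\rho=\frac{\|v_w+v_{w'}\|^2}{2d}\pm\Bigl(\frac{4\kappa^4}{d}+\rho\Bigr).
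\]

Steps 2 and 3 prove \eqref{eqn:pair}. The same steps with $Y=e^{\inner{v_w}{c}}$ and $X=(Z/Z_c)Y$ prove \eqref{eqn:single}. Subtracting \eqref{eqn:single} for $w$ and for $w'$ from \eqref{eqn:pair} gives \eqref{eqn:pmi}. \qed

\paragraph{Proof of Lemma~\ref{lem:sphere}.}
Expanding the exponential and using the symmetry of the sphere gives an everywhere convergent series $M(u)=\sum_{k\ge0}a_k\|u\|^{2k}$ with $a_0=1$. Since $\|c\|=1$, the Laplacian in $u$ satisfies $\Delta M=M$. Since $\Delta\|u\|^{2k}=2k(d+2k-2)\|u\|^{2k-2}$, this says that $a_{k-1}=2k(d+2k-2)\,a_k$. Hence
\[
M(u)=\sum_{k\ge0}\frac{\lambda^k}{k!}\,r_k,\qquad r_k=\prod_{j=0}^{k-1}\frac1{1+2j/d}.
\]
In other words, $M(u)=e^\lambda\,\E r_N$ for a Poisson variable $N$ of mean $\lambda$. From $1\le1+x\le e^x$ for $x\ge0$ we get $e^{-k(k-1)/d}\le r_k\le1$. By Jensen's inequality and $\E[N(N-1)]=\lambda^2$, it follows that $e^{-\lambda^2/d}\le\E r_N\le1$. \qed

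\paragraph{Proof of Corollary~\ref{cor:window}.}
By the triangle inequality and the Markov property, the pair $(c_i,c_j)$ satisfies \eqref{eqn:slow} with $(j-i)\rho$ in place of $\rho$. Both of its members are uniform, so the proof of \eqref{eqn:pair} applies to it. Exponentiate and sum over the $\binom q2$ pairs, then subtract \eqref{eqn:single} as before. \qed

\subsection{Weakening the model assumptions}\label{sec:weak}

For a given pair $w,w'$, the proof used \eqref{eqn:norm} and \eqref{eqn:conc} only through three facts: $Z=O(n)$; the vectors $v_w$, $v_{w'}$ and $\bar v$ have norm at most $\kappa\sqrt d$; and $\|h(c)\|_{L^2}$ is small. From these it obtained
\begin{equation}\label{eqn:general}
\epsilon=O\bigl(\|h(c)\|_{L^2}+1/d+\epsilon_2\bigr).
\end{equation}
This lets us pass from the prior to the PMI formula without assuming \eqref{eqn:conc} or invoking Lemma~\ref{lem:conc}.

\begin{cor}\label{cor:prior}
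Let the walk satisfy \eqref{eqn:slow}, draw the word vectors from the prior, and put $Z=n\,\E e^{s^2/2}$. Let $0<\beta<1$, with $\beta n$ above a sufficiently large constant. With probability at least $1-\beta-1/n$, equations \eqref{eqn:pair}--\eqref{eqn:pmi} hold with $\epsilon=O(1/\sqrt{\beta n}+1/d+\epsilon_2)$ simultaneously for all words whose vectors have norm at most $\kappa\sqrt d$.
\end{cor}

\begin{proof}
Clearly $n\le Z\le ne^{\kappa^2/2}$. For fixed $c$, the sum $Z_c$ has $n$ independent terms, each with mean $Z/n$ and second moment $\E e^{2s^2}\le e^{2\kappa^2}$; this computation is also in \citet{arora}. Since $\min\{1,|\log x|\}\le2|x-1|$ for $x>0$, averaging over the word vectors $v$ gives
\[
\E_v\|h(c)\|_{L^2}^2\le4\,\E_c\E_v(Z_c/Z-1)^2\le4e^{2\kappa^2}/n .
\]
Also $\E_v\|\bar v\|^2\le\kappa^2d/n$. By Markov's inequality, with probability at least $1-\beta-1/n$ we have both $\|h(c)\|_{L^2}\le2e^{\kappa^2}/\sqrt{\beta n}$ and $\|\bar v\|\le\kappa\sqrt d$. Now apply \eqref{eqn:general}.
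\end{proof}

\paragraph{Other stationary distributions.}
A footnote of \citet{arora} mentions sub-Gaussian product distributions in place of $\mathcal C$. Suppose $c=(\xi_1,\ldots,\xi_d)/\sqrt d$, where the $\xi_i$ are independent and symmetric, $\E\xi_i^2=1$, and $\E e^{t\xi_i}\le e^{Kt^2}$ for all $t$ and a constant $K$. Then $M(u)\le e^{K\|u\|^2/d}$, which suffices for Steps 1 and 2. Moreover $\log\E e^{t\xi_i}=t^2/2+O(t^4)$, by Taylor's theorem for $|t|\le1$ and by $0\le\log\E e^{t\xi_i}\le Kt^2$ otherwise. Hence $\log M(u)=\|u\|^2/(2d)+O(\|u\|_4^4/d^2)$, which suffices for Step 3. So Theorem~\ref{thm:main} holds with constants depending also on $K$, and with $1/d$ replaced by $(\|v_w\|_4^4+\|v_{w'}\|_4^4)/d^2$. Under the prior this quantity has mean $O(1/d)$.

Some such term is needed. If the $\xi_i$ are random signs, $v_w=(\sqrt d,0,\ldots,0)$, and all other word vectors vanish, then $Z_c=n\pm2$ for every $c$. Yet $\log(np(w))$ tends to $\log\cosh1\ne1/2$ as $n\to\infty$.

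\section{Conclusions}

The co-occurrence formulas of RAND-WALK follow from a pointwise lower bound on the partition function, Cauchy--Schwarz, and the power series of one spherical integral. The error has three separate sources: the root mean square fluctuation of the partition function, the drift of the walk, and the $O(1/d)$ difference between the sphere and a Gaussian. Like the original theorem, the result treats $\kappa$ as a constant. We have not tried to obtain bounds that are numerically useful for trained embeddings.

\appendix

\section{Proof of Lemma~\ref{lem:conc}}

This is the truncation argument of \citet{arora}, with the summands capped instead of conditioned. It uses Bernstein's inequality: if $S$ is a sum of independent variables with values in $[0,b]$ and $S$ has variance at most $V$, then $\Pr[|S-\E S|>t]\le2\exp\bigl(-t^2/(2V+2bt/3)\bigr)$.

Fix a unit vector $c$. The variables $\inner{v_w}{c}$ are independent copies of $sg$, where $g$ is a standard Gaussian independent of $s$. Put $T_w=\min\{e^{\inner{v_w}{c}},\sqrt n\}$, $S=\sum_wT_w$ and $Z=\E S$. Then $Z$ does not depend on $c$, and $Z\ge n/2$ because $\Pr[T_w\ge1]\ge1/2$. Also $\E T_w^2\le e^{2\kappa^2}$. A union bound and the Gaussian tail bound give $\Pr[Z_c\ne S]\le n\exp(-\log^2n/(8\kappa^2))$.

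Take $\epsilon_z=2\log^2n/\sqrt n$. Bernstein's inequality with $b=\sqrt n$, $V=ne^{2\kappa^2}$ and $t=\sqrt n\log^2n\le\epsilon_zZ$ yields
\[
\Pr_v\bigl[|Z_c-Z|>\epsilon_zZ\bigr]\le
n\exp\Bigl(-\frac{\log^2n}{8\kappa^2}\Bigr)+2\exp\Bigl(-\frac{\log^4n}{2e^{2\kappa^2}+\frac23\log^2n}\Bigr)=:\delta^2,
\]
and $\delta=\exp(-\Omega(\log^2n))$. Average over $c\sim\mathcal C$. By Markov's inequality, the word vectors for which $\Pr_c[|Z_c-Z|>\epsilon_zZ]>\delta$ have probability at most $\delta$. \qed

\end{document}
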